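\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{No Exact SDP Relaxation for the Voltage Constraints \\
of a Power Network with Two Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the lifted convex hull of the voltage-magnitude and
angle-difference constraints of the optimal power flow (OPF) problem.
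For a single line, this hull is known to equal the standard semidefinite
programming (SDP) relaxation plus two linear cuts. We ask whether an
exact SDP description survives in meshed networks, and we show that it
almost never does. If the network has two cycles, or a cycle with at
least six buses, then the hull is not the projection of any SDP feasible
set, for every nondegenerate choice of bounds. In particular, for every
$n \ge 4$, the convex hull of the $n \times n$ rank-one Hermitian
matrices with modulus and phase bounds has no SDP representation. For
$n=4$ the obstruction disappears when the phases are fixed. Finally, we
show that the hull is SDP-representable for all radial networks with at
most five buses.
\end{abstract}

\section{Introduction}

A {\em network\/} is a connected simple graph $(V,E)$, whose nodes are
called {\em buses\/} and whose edges are called {\em lines\/}. In the
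{\em optimal power flow problem (OPF)\/}, each bus $i$ carries a complex
voltage $z_i$, and the voltages are required to satisfy
\begin{subequations} \label{equ:feas}
\begin{align}
  & r_i \le |z_i| \le R_i && \forall \ i \in V, \label{equ:mag} \\
  & z_i \bar z_j \in C_{ij} := \{ \rho e^{\ii\theta} : \rho \ge 0, \
    \alpha_{ij} \le \theta \le \beta_{ij} \} && \forall \ ij \in E.
    \label{equ:ang}
\end{align}
\end{subequations}
We assume throughout that the data are {\em nondegenerate\/}: $0 < r_i <
R_i$, each width $d_{ij} := \beta_{ij} - \alpha_{ij}$ lies in $(0,\pi)$,
and some $z$ satisfies all of the bounds strictly. Let $\F$ be the set
defined by (\ref{equ:feas}). Since the power flows are linear in
$W_{ii} = |z_i|^2$ and $W_{ij} = z_i \bar z_j$, the strongest convex
model of (\ref{equ:feas}) that a relaxation of OPF can use in these
variables is
\[
  \J := \conv \left\{ \left( (|z_i|^2)_{i \in V}, \
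  (z_i \bar z_j)_{ij \in E} \right) : z \in \F \right\}.
\]
We call a convex set {\em SDP-representable\/} if it is a linear image of
the solution set of a linear matrix inequality. The size of the
inequality and the number of auxiliary variables are unrestricted.

For a single line, Chen et al.~\cite{CAO} proved that $\J$ is obtained
from the Shor relaxation by adding two linear inequalities; see also the
lifted nonlinear cuts of Coffrin et al.~\cite{CHV}. Eltved and Burer
\cite{EB} later recognized (\ref{equ:mag}) as a hollow ball and
(\ref{equ:ang}) as a second-order cone constraint $\|x\| \le b^T x$.
This allowed them to place the two inequalities in a much larger class
of cuts, which is separated by solving an SDP and which owes nothing to
power systems. Their viewpoint suggests that the exactness result of
\cite{CAO} might be equally general, and so we ask:
\begin{quote}
{\em Can some class of such cuts, or any other SDP construction,
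describe $\J$ exactly when the network is meshed?}
\end{quote}

The exact descriptions that we know of do not address this question. Xu
et al.~\cite{XLDL} extend \cite{CAO} to more general angle sets, again
for one line. Burer \cite{Burer} gives an exact lifted relaxation for
the set $\|x\| \le \min\{1, g + h^T x\}$ considered in \cite{EB}.
Relaxations that exploit cycles are developed by Kocuk et
al.~\cite{KDS}, but they are not claimed to be exact. For real variables
in a box, Anstreicher and Burer \cite{AB} describe the lifted hull up to
dimension three, and Khajavirad \cite{Kh} extends this to certain sparse
problems. In the opposite direction, Scheiderer \cite{Sch} found the
first convex semialgebraic sets that are not SDP-representable. Further
examples include the separable quantum states \cite{Fawzi} and, closest
to our work, the $5 \times 5$ copositive cone, due to Bodirsky, Kummer,
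and Thom \cite{BKT}.

Our answer is negative for nearly every meshed network.

\begin{theorem} \label{the:main}
Suppose the network contains two distinct cycles, or a cycle with at
least six buses. Then, for all nondegenerate data, $\J$ is not
SDP-representable.
\end{theorem}

\noindent A network with no bus of degree one is either a ring or has
two cycles. Hence the theorem covers all such networks except the rings
with three, four, and five buses, which we leave open. Taking the
network to be complete gives the following.

\begin{corollary}
For $n \ge 4$, the convex hull of the Hermitian matrices $zz^*$, where
$z \in \C^n$ obeys nondegenerate bounds on all moduli and all phase
differences, is not SDP-representable.
\end{corollary}

The theorem holds however narrow the bounds are, so bound tightening
cannot restore exactness. It also excludes every fixed level of the real
or complex moment hierarchy \cite{JM}. Moreover, the dual cone of an
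SDP-representable set is SDP-representable \cite{GN}. Thus, if the
coefficient vectors of a class of cuts range over an SDP-representable
set, as they do in \cite{EB}, then enforcing the entire class yields an
SDP-representable relaxation. No finite number of such rounds can reach
$\J$.

The case of four buses does not reduce to real variables, because
fixing all angle differences makes the hull SDP-representable (see
Section \ref{sec:radial}). Our key idea is to leave one angle strictly
inside its bounds. Minimizing over that angle turns a Hermitian square
$|\cdot|^2$ into the square of a real linear function, which is not
itself linear in $W$. We show that an SDP representation would have to
certify the resulting functions as well.

In Section \ref{sec:obstruction}, we develop this idea and exhibit a
family of nonnegative quadratics that has no common certificate. Section
\ref{sec:applications} locates the family inside three small networks
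and thereby proves Theorem \ref{the:main}. Radial networks are treated
in Section \ref{sec:radial}, and Section \ref{sec:conclusions} lists the
cases that remain.

\section{An Obstruction to SDP Representations} \label{sec:obstruction}

In this section, we set the network aside and work with families of
functions. We use standard facts about semialgebraic functions, for
which see \cite{BCR}. Call a family of real functions on a semialgebraic
set $D$ {\em certifiable\/} if there is one finite-dimensional space $U$
of semialgebraic functions on $D$ such that every member of the family
is a sum of squares of elements of $U$. The elements of $U$ need not be
continuous. The relevance of this notion is known
\cite{GPT,Sch,Fawzi}, and we include the short argument.

\begin{lemma} \label{lem:factor}
Let $\Phi : D \to \R^k$ be semialgebraic. If $\conv \Phi(D)$ is
SDP-representable, then the functions $h \circ \Phi$ with $h$ affine and
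$h \circ \Phi \ge 0$ form a certifiable family.
\end{lemma}

\begin{proof}
Write $\conv \Phi(D)$ as a projection of $\{ y : A(y) \succeq 0 \}$.
After restricting to the affine hull of this set and deleting the common
kernel of its matrices, we may assume strict feasibility. Choose,
semialgebraically, a feasible $y(x)$ that projects to $\Phi(x)$. By SDP
duality, for each $h$ there are $Z \succeq 0$ and $c \ge 0$ with
\[
  h(\Phi(x)) = \operatorname{tr}\bigl(Z A(y(x))\bigr) + c
  = \| Z^{1/2} A(y(x))^{1/2} \|_F^2 + c.
\]
Let $U$ be spanned by $1$ and the entries of $A(y(x))^{1/2}$.
\end{proof}

\subsection{Limits and free variables}

We next show that certificates survive limits. Let $u : D \times (0,1)
\to \R^m$ be semialgebraic. For each $x$, every entry of $u(x,\cdot)$
satisfies a nontrivial polynomial equation whose degree is bounded
independently of $x$. By the Newton--Puiseux theorem, there are
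therefore integers $d \ge 1$ and $k_0$, independent of $x$, such that
\begin{equation} \label{equ:puiseux}
  u(x,\eps) = \sum_{k \ge k_0} u_k(x) \, \eps^{k/d}
\end{equation}
for all $\eps > 0$ below a threshold that depends on $x$. Each
coefficient $u_k$ is obtained from $u$ and the earlier coefficients by a
limit, and so it is semialgebraic.

\begin{lemma} \label{lem:limit}
The span of the entries of the $u_k$ has a finite-dimensional subspace
$U_0$ with the following property. If $Z_\eps \succeq 0$ and
$u(x,\eps)^T Z_\eps u(x,\eps) \to p(x)$ for every $x \in D$ as $\eps \to
0$, then $p$ is a sum of squares of elements of $U_0$.
\end{lemma}

\begin{proof}
Let $\mathbb{K}$ be the field of convergent Laurent series in
$\eps^{1/d}$, and let $n$ be the dimension of the $\mathbb{K}$-span of
the vectors $u(x,\cdot)$, $x \in D$. The case $n = 0$ is trivial. Fix
$n$ coordinates on which this span projects injectively. For points
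$x^1,\ldots,x^n \in D$, consider the determinant of
$u(x^1,\cdot),\ldots,u(x^n,\cdot)$ in these coordinates. When it is
nonzero, its order in $\eps$ lies in $\frac1d\mathbb{Z}$ and is at least
$nk_0/d$. So we may choose the points to minimize the order. By Cramer's
rule,
\[
  u(x,\eps) = \sum_{j=1}^n \lambda_j(x,\eps) \, u(x^j,\eps),
\]
where each $\lambda_j(x,\cdot) \in \mathbb{K}$ has nonnegative order and
hence a limit $\lambda_j(x,0)$. Moreover, $\lambda_j$ is a
$\mathbb{K}$-linear combination of the entries of $u$, with coefficients
independent of $x$. Thus $\lambda_j(\cdot,0)$ is a finite real linear
combination of entries of the $u_k$. Let $U_0$ be spanned by these $n$
functions.

Given $Z_\eps$, the matrix $G_\eps := [u(x^j,\eps)^T Z_\eps
u(x^l,\eps)]_{jl}$ is positive semidefinite, and its diagonal converges.
So $G_\eps \to G \succeq 0$ along some sequence $\eps \to 0$, and $p(x)
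= \lambda(x,0)^T G \, \lambda(x,0)$ for all $x$.
\end{proof}

\begin{corollary} \label{cor:limit}
Let $\mathcal{P}$ be certifiable on $D'$. Let $\pi_\eps(x)$ be
semialgebraic in $(x,\eps)$, and suppose that, for each $x \in D$, we
have $\pi_\eps(x) \in D'$ for small $\eps$. Then the pointwise limits
$\lim_{\eps \to 0} p_\eps \circ \pi_\eps$, with $p_\eps \in
\mathcal{P}$, form a certifiable family on $D$.
\end{corollary}

\begin{proof}
Let $u(x,\eps)$ list a basis of $U$ evaluated at $\pi_\eps(x)$, with
$u(x,\eps) := 0$ when this is undefined, and apply Lemma
\ref{lem:limit}.
\end{proof}

\noindent From now on, $\Or$ denotes the open positive orthant of
$\R^4$. The next lemma eliminates a free variable $\omega$. This
requires an argument because the minimizing $\omega$ depends on the
member of the family, whereas $U$ must not.

\begin{lemma} \label{lem:free}
For each $\tau$ in some index set, let $p_\tau$ be a function on $\Or$,
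let $S_\tau \ge 0$, and let $\ell_\tau$ be a linear form. If the family
\[
  p_\tau(x) + S_\tau \left( \omega - c - \ell_\tau(x) \right)^2,
\]
indexed by $\tau$ and $c \in \R$, is certifiable on $\Or \times \R$,
then the family $(p_\tau)$ is certifiable on $\Or$.
\end{lemma}

\begin{proof}
Let $u(x,\omega)$ list a basis of $U$, and expand $u(x,1/\eps)$ as in
(\ref{equ:puiseux}). The family is invariant under translation of
$\omega$. So, for every $\eps$, each member is a sum of squares of
linear combinations of the entries of
\[
  u(x,\omega + 1/\eps) = \sum_{k \ge k_0} u_k(x) \, \eps^{k/d} \,
  (1 + \eps\omega)^{-k/d}.
\]
The coefficient of each power of $\eps$ on the right is a polynomial in
$\omega$. By Lemma \ref{lem:limit}, we may therefore replace $U$ by the
span of finitely many functions $\omega^j g(x)$, with $0 \le j \le j_0$
and $g$ semialgebraic. Now set $c = 0$ and $\omega = \ell_\tau(x)$. This
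expresses $p_\tau$ as a sum of squares from the span of the products of
the functions $g$ with the monomials in $x$ of degree at most $j_0$.
That span does not depend on $\tau$.
\end{proof}

\subsection{A family with no common certificate}

For $\tau \in \Or$, define
\begin{align*}
  f(x) &:= (1 + x_1 - x_2)^2 + (1 + x_4 - x_3)^2 + 2 x_2 x_3 - 1, \\
  f_\tau(x) &:= f(\tau_1 x_1, \tau_2 x_2, \tau_3 x_3, \tau_4 x_4).
\end{align*}
These functions are nonnegative for $x \ge 0$. Indeed, with $a :=
\min\{x_2,1\}$ and $b := \min\{x_3,1\}$,
\[
  f(x) \ge (1-a)^2 + (1-b)^2 + 2ab - 1 = (1 - a - b)^2.
\]
The homogenization of $f$ is the copositive form that Shaked-Monderer
\cite{SM} associates with the fan graph on five nodes. Two ideas in the
following proof come from the treatment of the Horn form in \cite{BKT}:
the reduction to fractional powers, which we reach by a different route,
and the use of an irreducible Fermat curve.

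\begin{proposition} \label{pro:f}
The family $(f_\tau)_{\tau \in \Or}$ is not certifiable on $\Or$.
\end{proposition}

\begin{proof}
Suppose that $U$ certifies the family. We first arrange that $U$ is
spanned by monomials with rational exponents. Assume inductively that it
is spanned by finitely many functions $x_1^{a_1} \cdots
x_{i-1}^{a_{i-1}} g(x_i,\ldots,x_4)$ with $g$ semialgebraic. The family
is invariant under the substitution $x_i \mapsto \eps x_i$, so Lemma
\ref{lem:limit} applies to these functions after that substitution.
Since
\[
  g(\eps x_i, x_{i+1},\ldots,x_4) = \sum_k g_k(x_{i+1},\ldots,x_4) \,
  x_i^{k/d} \, \eps^{k/d},
\]
we obtain the inductive hypothesis for $i+1$.

After four steps, $f = \sum_k g_k^2$, where each $g_k$ is a finite
combination of monomials $x^a$ with $a \in \mathbb{Q}^4$. If $a$ is a
vertex of the convex hull of all exponents that occur, then $x^{2a}$ has
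a positive coefficient in $f$. Hence all exponents satisfy $a \ge 0$ and
$a_1 + \cdots + a_4 \le 1$, and the identity extends to $x \ge 0$ by
continuity. Put $g := \sum_k g_k(0) g_k$. Because $f(0) = 1$, the
Cauchy--Schwarz inequality gives
\[
  g(0) = 1, \qquad g(x)^2 \le f(x) \quad \forall \ x \ge 0.
\]

Let $\ell := 1 + x_1 - x_2$. We need the following observation. Suppose
$p(x_1,x_2)$ has nonnegative rational exponents and degree at most one,
and vanishes at all positive zeros of $\ell$. Then $p$ is a scalar
multiple of $\ell$. To see this, substitute $x_i = t_i^d$ for a common
denominator $d$. We get a polynomial of degree at most $d$ that shares
infinitely many zeros with the irreducible polynomial $1 + t_1^d -
t_2^d$, and B\'ezout's theorem applies.

Since $f(x_1,x_2,0,0) = \ell^2$, the observation gives $g(x_1,x_2,0,0) =
\ell$. By symmetry, $g(0,0,x_3,x_4) = 1 + x_4 - x_3$. Let $\delta$ be
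the least positive degree in $(x_3,x_4)$ of a term of $g$, and let $p
\ne 0$ be the sum of the terms of that degree. If $\delta < 1$, then
evaluating $g^2 \le f$ at $(x_1,x_2,\eps x_3,\eps x_4)$ gives
\[
  \ell^2 + 2 \eps^\delta \ell \, p + o(\eps^\delta) \le \ell^2 + O(\eps).
\]
Thus $\ell \, p \le 0$ on $\Or$, and so $p$ vanishes where $\ell$
changes sign. For fixed $(x_3,x_4)$, however, $p$ has degree at most $1
- \delta < 1$ in $(x_1,x_2)$, and the observation forces $p = 0$. Hence
$\delta = 1$. No term of $g$ then involves both pairs of variables, and
so
\[
  g = 1 + x_1 - x_2 - x_3 + x_4.
\]
At $x = (1,0,0,1)$ we have $g^2 = 9$ and $f = 7$, a contradiction.
\end{proof}

In the applications, $f_\tau$ appears only up to error terms, which we
remove by scaling. For $e \in \mathbb{Z}^4$, write $\eps^e x :=
(\eps^{e_1}x_1,\ldots,\eps^{e_4}x_4)$. We say that a family
$(p_\tau)_{\tau \in T}$ on $D \subseteq \R^4$ {\em rescales to $f$ with
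exponents $e$\/} if, for all $\tau, x \in \Or$, we have $\eps^{-e}\tau
\in T$ and $\eps^e x \in D$ for small $\eps$, and
\[
  p_{\eps^{-e}\tau}(\eps^e x) \to f_\tau(x).
\]
Corollary \ref{cor:limit} and Proposition \ref{pro:f} immediately give:

\begin{corollary} \label{cor:rescale}
A family that rescales to $f$ is not certifiable.
\end{corollary}

\section{Applications to Meshed Networks} \label{sec:applications}

In this section, we prove Theorem \ref{the:main}. We {\em pin\/} a bus
by imposing $|z_i| = R_i$, and we pin a line by requiring $z_i \bar z_j$
to lie on a specified boundary ray of $C_{ij}$. Each of these sets a
valid linear inequality for $\J$ to equality. Consequently, if $\F'
\subseteq \F$ is obtained by pinning, then its lifted hull is a face of
$\J$, and this face is SDP-representable whenever $\J$ is.

Call a real function on $\F'$ {\em liftable\/} if it is an affine
function of the quantities $|z_i|^2$ for $i \in V$ and $\Re(z_i \bar
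z_j)$, $\Im(z_i \bar z_j)$ for $ij \in E$. We write $p \equiv q$ when $p
- q$ is liftable. By Lemma \ref{lem:factor}, it suffices to find
nonnegative liftable functions that do not form a certifiable family.

\subsection{Reduction to small networks}

A {\em contraction\/} of a network is obtained by partitioning $V$ into
connected classes and joining two classes whenever some line joins them.

\begin{lemma} \label{lem:contract}
If $\J$ is SDP-representable, then every contraction has nondegenerate
data, with $\alpha_{ij} < 0 < \beta_{ij}$ on all lines, whose hull is
SDP-representable.
\end{lemma}

\begin{proof}
Let $\hat z$ satisfy (\ref{equ:feas}) strictly. For each line $ij$
inside a class, the function $|z_i/\hat z_i - z_j/\hat z_j|^2$ is
liftable and nonnegative. Setting all of these functions to zero defines
a face of $\J$, generated by the feasible points with $z_i = \hat z_i
\zeta_p$ for every bus $i$ in class $p$. The constraints
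(\ref{equ:feas}) confine $|\zeta_p|$ to an intersection of intervals and
$\zeta_p \bar \zeta_q$ to an intersection of pointed convex cones. Each
of these intervals and cones contains $1$ in its interior, so the new
data are as claimed. The new hull is a linear image of the face.
\end{proof}

Suppose that two distinct cycles share at least two buses. Then some two
buses are joined by three internally disjoint paths, at least two of
which have an interior bus. Absorbing the remaining buses into adjacent
classes, we obtain a contraction with four buses and at least five
lines. Otherwise, every block of the network is a line or a cycle. In
that case, a network with two cycles contracts to two triangles sharing
a bus, and a network with a cycle of at least six buses contracts to a
ring of six. Theorem \ref{the:main} thus follows from Lemma
\ref{lem:contract} and Propositions
\ref{pro:diamond}--\ref{pro:ring} below.

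In each case we assume $\alpha_{ij} < 0 < \beta_{ij}$, and we use the
{\em angle polytope\/}
\[
  \Theta := \{ \theta \in \R^V : \alpha_{ij} \le \theta_i - \theta_j \le
  \beta_{ij} \ \ \forall \ ij \in E \},
\]
taken modulo a common shift of all angles. It has dimension $|V| - 1$.

\subsection{Two triangles sharing a line}

Consider buses $0,1,2,3$ with the lines $01$, $12$, $02$, $03$, $23$,
and possibly $13$. We first locate a point at which one angle is free.

\begin{lemma} \label{lem:side}
After a relabeling that preserves the network, and with $\theta_0 = 0$,
the polytope $\Theta$ has a facet on which line $01$ is at a bound, and
this facet has a side on which $\theta_2$ is constant.
\end{lemma}

\begin{proof}
Since $\Theta$ is bounded, some facet belongs to a line other than $02$,
and by symmetry we take this line to be $01$. The facet is a polygon in
$(\theta_2,\theta_3)$, and on each of its sides one of $\theta_2$,
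$\theta_3$, $\theta_2 - \theta_3$ is constant. Suppose that the first
kind of side does not occur, so that the polygon is a parallelogram. If
line $13$ is present, exchange buses $2$ and $3$.

If it is absent, the four sides are the bounds of lines $03$ and $23$.
Then $\theta_2$ ranges over an interval of length $d_{03} + d_{23}$
while $\theta_1$ is fixed, which gives $d_{03} + d_{23} \le d_{12}$. A
side with $\theta_3$ constant lies on a second facet, necessarily one of
line $03$. If that facet also had no side with $\theta_2$ constant, the
same argument would give $d_{01} + d_{12} \le d_{23}$. The two
inequalities are incompatible, so it suffices to exchange buses $1$ and
$3$.
\end{proof}

\begin{proposition} \label{pro:diamond}
For four buses and at least five lines, $\J$ is not SDP-representable.
\end{proposition}

\begin{proof}
Let $\theta^*$ lie in the relative interior of the side given by Lemma
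\ref{lem:side}. Pin bus $0$ and line $01$, rotate $z$ so that $z_0 =
R_0$, and put
\[
  \xi_j := 1 - z_j / (R_j e^{\ii\theta_j^*}), \qquad j = 1,2,3.
\]
On $\F'$, we have $\Re \xi_j \ge 0$ for all $j$, and $\xi_1$ is real.
One of the lines $02$, $12$ confines the phase of $z_2$ to an arc of
length less than $\pi$ with endpoint $\theta_2^*$, and so $\Im \xi_2$
has constant sign. Hence one of $\xi_2$ and $\ii\xi_2$, which we call
$\zeta$, stays in the first quadrant. We may thus write
\[
  \xi_3 = x_1 + \ii\omega, \qquad \zeta = x_4 + \ii x_2, \qquad
  \xi_1 = x_3,
\]
with $x \ge 0$ on $\F'$. Conversely, for every $(x,\omega) \in \Or
\times \R$, the coordinates $(\eps x, \eps\omega)$ define a point of
$\F'$ when $\eps$ is small. Indeed, the three magnitudes lie just below
their upper bounds, and the angles lie near $\theta^*$ with $\theta_2$
on the feasible side.

Because $023$ and $012$ are triangles, every Hermitian form in
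$(1,\zeta,\xi_3)$ or in $(1,\zeta,\xi_1)$ is liftable. In particular,
for $\tau \in \Or$ and $c \in \R$, the following function is liftable:
\begin{align*}
  P_{\tau,c} &:= |1 + \tau_1(\xi_3 - \ii c) + \ii\tau_2\zeta|^2
   + |1 + \tau_4\zeta - \tau_3\xi_1|^2
   + 2\tau_2\tau_3 \Im(\zeta\bar\xi_1) - 1 \\
  &\phantom{:}= f_\tau(x) + \tau_4^2 x_2^2
   + \tau_1^2 \left( \omega - c + \tau_2 x_4/\tau_1 \right)^2.
\end{align*}
The second expression shows that it is nonnegative on $\F'$.

Suppose these functions form a certifiable family. Since
$P_{\tau/\eps,\eps c}(\eps x,\eps\omega) = P_{\tau,c}(x,\omega)$,
Corollary \ref{cor:limit} makes the family certifiable on all of $\Or
\times \R$. By Lemma \ref{lem:free}, the family $f_\tau(x) + \tau_4^2
x_2^2$ is certifiable on $\Or$. But it rescales to $f$ with exponents
$(0,1,0,0)$, contradicting Corollary \ref{cor:rescale}.
\end{proof}

\subsection{Two triangles sharing a bus}

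Here no free angle is needed. One angle at its bound and three
magnitudes supply the four variables of $f$.

\begin{proposition} \label{pro:bowtie}
For the network formed by the triangles $123$ and $345$, $\J$ is not
SDP-representable.
\end{proposition}

\begin{proof}
The angle polygon of triangle $123$ is bounded, so it has a side on
which line $13$ or line $23$ is at a bound. By symmetry, suppose it is
$23$, and pin that line. Also pin two lines that determine a vertex of
the angle polygon of $345$, and pin buses $1$ and $5$. On $\F'$, buses
$2,\ldots,5$ have fixed relative phases. The phase of bus $1$ relative
to them ranges over an arc of positive length less than $\pi$. Let
$\varphi \ge 0$ measure this phase from one end of the arc, and put
\[
  x_1 := \sin\varphi, \qquad \gamma := 1 - \cos\varphi, \qquad
  v_i := |z_i|/r_i =: 1 + x_i \quad (i = 2,3,4).
\]
Then $x \ge 0$ and $\gamma \ge 0$ on $\F'$, and $x_1^2 + \gamma^2 =
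2\gamma$. Every sufficiently small $x \in \Or$ determines a point of
$\F'$ semialgebraically.

The functions $v_2^2$, $v_3^2$, $v_4^2$, $v_2v_3$, $v_3v_4$, $v_3$, and
$v_4$ are liftable, as are $v_j\cos\varphi$ and $v_j\sin\varphi$ for $j
= 2,3$. It follows that every quadratic in $(x_3,x_4)$ is liftable, and
that
\begin{gather*}
  x_2^2 \equiv -2x_2, \qquad x_2x_3 \equiv -x_2, \qquad
  x_2 \equiv (x_2 - x_3)\gamma, \\
  \gamma \equiv -x_3\gamma, \qquad x_1 \equiv -x_1x_3, \qquad
  x_1x_2 \equiv x_1x_3.
\end{gather*}
With $\kappa := \tau_2(1 + \tau_2 + \tau_3)$, these relations show that
\[
  P_\tau := f_\tau(x) + \tau_1^2\gamma^2 + 2(\tau_1^2 - \kappa)x_3\gamma
  + 2\kappa x_2\gamma + 2\tau_1(1 + \tau_2)x_1x_3
\]
is liftable. It is nonnegative on $\F'$ for $\tau$ in the set $T :=
\{\tau \in \Or : \tau_1^2 \ge \kappa\}$.

Now scale with exponents $(2,1,2,1)$. Then $\tau_1^2$, $\kappa$, and
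$\gamma$ have orders $\eps^{-4}$, $\eps^{-3}$, and $\eps^4$,
respectively. So the scaled $\tau$ lies in $T$ for small $\eps$, and the
last four terms of $P_\tau$ tend to zero. Hence $(P_\tau)_{\tau \in T}$
rescales to $f$, and Corollary \ref{cor:rescale} applies.
\end{proof}

\subsection{A ring of six buses}

In a ring, the middle one of three consecutive variable magnitudes has
no pinned neighbor, and so its linear term is not liftable. We make up
for this with a free angle.

\begin{proposition} \label{pro:ring}
For the ring with buses $1,\ldots,6$, $\J$ is not SDP-representable.
\end{proposition}

\begin{proof}
Orient the lines around the ring, so that their angles sum to zero, and
label the buses so that $d_{23}$ is the largest width. Place the lines
$12$, $34$, $45$, $61$ at their lower bounds, and then move them one at
a time to their upper bounds. Their sum passes from negative to positive
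in steps of at most $d_{23}$. At some stage it therefore lies in the
open interval $(-\beta_{23} - \beta_{56}, \, -\alpha_{23} -
\alpha_{56})$, which contains $0$ and is longer than $d_{23}$. This
gives a point of $\Theta$ at which these four lines are at bounds, while
lines $23$ and $56$ are strictly inside theirs.

Pin lines $12$, $34$, $45$ accordingly, and pin buses $1$, $5$, $6$.
Reversing the orientation if necessary, the angles of lines $61$, $23$,
$56$ deviate from the chosen point by $\varphi$, $-\psi$, $\psi -
\varphi$, where $0 \le \varphi < \pi$. All small $\psi$ and small
$\varphi \ge 0$ are feasible. Put
\begin{gather*}
  x_1 := \sin\varphi, \qquad \gamma := 1 - \cos\varphi, \qquad
  \omega := \sin\psi, \\
  v_i := |z_i|/R_i =: 1 - x_i \quad (i = 2,3,4), \\
  \sigma := x_2 + x_3, \qquad \eta := 1 - v_2v_3 = \sigma - x_2x_3.
\end{gather*}
On $\F'$ we have $x \ge 0$ and $0 \le \eta \le \sigma$. Every
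sufficiently small $(x,\omega) \in \Or \times \R$ determines a point of
$\F'$ semialgebraically.

The functions $v_2$, $v_4$, $v_2^2$, $v_3^2$, $v_4^2$, and $v_3v_4$ are
liftable, as are the real and imaginary parts of $e^{\ii\varphi}$,
$v_2v_3e^{\ii\psi}$, and $e^{\ii(\psi - \varphi)}$. Hence $x_1$, $x_2$,
$x_4$, $x_2^2$, $x_4^2$, and $x_1^2 + \gamma^2$ are liftable, and
\begin{equation} \label{equ:ringrel}
  x_3^2 \equiv 2x_3, \qquad x_3x_4 \equiv x_3, \qquad
  \sigma x_3 \equiv 3x_3 - \eta, \qquad \sigma^2 \equiv 4x_3 - 2\eta.
\end{equation}
For $\tau \in \Or$, define
\[
  \kappa := \tfrac12\tau_3(1 + \tau_4 - \tau_3 - 3\tau_2), \quad
  K := \kappa - \tau_2^2, \quad
  \mu := \tau_2 + \tau_2\tau_3 + \kappa, \quad \nu := \tau_1\tau_2,
\]
and assume $K > 0$, so that $\kappa, \mu > 0$ as well. The function
\[
  Q := f_\tau(x_1,\eta,x_3,x_4) + \tau_1^2\gamma^2
  + 2\tau_2\tau_3(\sigma - \eta)x_3 + \kappa(\sigma^2 - \eta^2)
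\]
is nonnegative on $\F'$. When it is reduced by (\ref{equ:ringrel}), the
choice of $\kappa$ cancels the coefficient of $x_3$, leaving
\[
  Q \equiv -K\eta^2 - 2\mu\eta - 2\nu x_1\eta.
\]

We cancel the right-hand side by a Hermitian square. Let $S := (\mu^2 +
\nu^2)/K$ and $a := -(\mu + \ii\nu)/S$, so that $S|a|^2 = K$ and $Sa(1 -
\bar a) = -(\mu + K) - \ii\nu$. For $c \in \R$,
\begin{align*}
  H &:= S \left| e^{\ii(\psi - c)} - a v_2v_3 - (1 - a)e^{\ii\varphi}
  \right|^2 \\
  &\equiv K(1 - \eta)^2 - 2(1 - \eta)\bigl( (\mu + K)\cos\varphi
  + \nu\sin\varphi \bigr) \\
  &\equiv K\eta^2 + 2\mu\eta + 2\nu x_1\eta - 2(\mu + K)\eta\gamma.
\end{align*}
Therefore $P_{\tau,c} := Q + H + 2(\mu + K)\eta\gamma$ is liftable and
nonnegative on $\F'$.

Suppose these functions form a certifiable family, and evaluate
$P_{\tau/\eps,\eps c}$ at $(\eps x,\eps\omega)$. After multiplication by
$\eps^2$, the parameters $K$, $\mu$, $\nu$, $S$ tend to
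\begin{gather*}
  K_0 := \tfrac12\tau_3(\tau_4 - \tau_3 - 3\tau_2) - \tau_2^2, \qquad
  \mu_0 := K_0 + \tau_2^2 + \tau_2\tau_3, \\
  \nu_0 := \tau_1\tau_2, \qquad S_0 := (\mu_0^2 + \nu_0^2)/K_0,
\end{gather*}
where we restrict $\tau$ to $T := \{\tau \in \Or : K_0 > 0\}$. The terms
containing $\gamma^2$, $(\sigma - \eta)x_3$, $\sigma^2 - \eta^2$, and
$\eta\gamma$ vanish in the limit, since these quantities are
$O(\eps^3)$. The expression inside the modulus in $H$ equals
\[
  \eps \bigl( \ii(\omega - c - x_1) + a(\sigma + \ii x_1) \bigr)
  + O(\eps^2).
\]
Separating its real and imaginary parts, we find that the limit is
$p_\tau(x) + S_0(\omega - c - \ell_\tau(x))^2$, where $\ell_\tau$ is
linear and
\[
  p_\tau(x) := f_\tau(x_1, x_2 + x_3, x_3, x_4)
  + \frac{K_0 \, (\mu_0\sigma - \nu_0x_1)^2}{\mu_0^2 + \nu_0^2}.
\]
By Corollary \ref{cor:limit} and Lemma \ref{lem:free}, the family
$(p_\tau)_{\tau \in T}$ is certifiable on $\Or$.

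Finally, scale with exponents $(5,0,1,2)$. Then $K_0$ and $\mu_0$ are
positive of order $\eps^{-3}$, and $\nu_0$ has order $\eps^{-5}$, while
$\sigma$ and $\nu_0x_1$ stay bounded. The fraction is thus $O(\eps)$,
and the first term tends to $f_\tau(x)$. This contradicts Corollary
\ref{cor:rescale}.
\end{proof}

\section{Radial Networks} \label{sec:radial}

In this section, we show that the angles and the cycles are responsible
for the failures with four and five buses. We use the result of
\cite{AB} that $\conv\{(v,vv^T) : v \in B\}$ is SDP-representable for
every box $B$ of dimension at most three. We also use the standard fact
that the convex hull of finitely many compact SDP-representable sets is
SDP-representable. As in Santana and Dey \cite{SD}, the strategy is to
move each point to faces of lower dimension.

When all angle differences are fixed, the lifted hull is linearly
equivalent to
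\[
  \M := \conv \left\{ (w,y) : w_i = v_i^2, \ y_{ij} = v_iv_j \ (ij \in E),
  \ r \le v \le R \right\}.
\]
Replacing $v$ by $\sqrt\lambda \, v$ moves $(w,y)$ along a straight
line, so $\M$ is generated by the points with some $v_i$ at a bound.
Hence $\M$ is SDP-representable for every network with four buses, in
contrast to Proposition \ref{pro:diamond}. For a {\em radial\/} network,
i.e., a tree, we can go one bus further and also release the angles.

\begin{proposition} \label{pro:radial}
For a radial network with at most five buses, $\J$ is SDP-representable.
\end{proposition}

\begin{proof}
Let $\M_2$ be the convex hull of the generators of $\M$ that have at
least two buses at bounds. It is SDP-representable by \cite{AB}. With
$e_{ij}$ denoting the unit vector of the coordinate $y_{ij}$, we claim
that
\begin{equation} \label{equ:radial}
  \M = \left\{ (w,y) : r_i^2 \le w_i \le R_i^2, \
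  y_{ij} \le \sqrt{w_iw_j} \right\} \ \cap \
  \bigcap_{ij \in E} \left( \M_2 + \R_+ e_{ij} \right).
\end{equation}
Given a generator $v$ and a line $ij$, delete the line and multiply $v$
by $\sqrt\lambda$ on one component and by $\sqrt{\lambda'}$ on the
other. The feasible pairs $(\lambda,\lambda')$ form a rectangle
containing $(1,1)$, and its corners give points of $\M_2$. The
coordinate $y_{ij}$ is concave in $(\lambda,\lambda')$, and all other
coordinates are linear. So the generator lies in $\M_2 + \R_+e_{ij}$,
which proves the inclusion $\subseteq$.

Conversely, let $(w,y)$ lie in the right-hand side, and let $h$ be
affine and nonnegative on $\M$. If some $y_{ij}$ has a positive
coefficient in $h$, then $h \ge 0$ on $\M_2 + \R_+e_{ij}$. Otherwise,
$h(w,y)$ is at least the value of $h$ at the generator with $v_i =
\sqrt{w_i}$. Either way $h(w,y) \ge 0$, which proves (\ref{equ:radial}).
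So $\M$ is SDP-representable.

Following \cite{EB}, identify $\C$ with $\R^2$ and write $C_{ij} = \{x :
\|x\| \le b_{ij}^Tx\}$. The convex hull of the unit vectors in $C_{ij}$
is $\{x : \|x\| \le 1 \le b_{ij}^Tx\}$. Then
\[
  \J = \left\{ W : \exists \, y \text{ with } ((W_{ii})_i, y) \in \M, \
  |W_{ij}| \le y_{ij} \le b_{ij}^TW_{ij} \ \ \forall \ ij \in E \right\}.
\]
The inclusion $\subseteq$ follows by taking $y_{ij} = |z_i||z_j|$ at the
generators. For the converse, write $((W_{ii})_i,y)$ as the mean of the
generator at a random $v$. Write each $W_{ij}/y_{ij}$ as the mean of a
random unit vector in $C_{ij}$, independent of $v$. In a tree, any
choice of line angles is realized by bus angles. This defines a random
$z \in \F$ whose lift has mean $W$.
\end{proof}

\noindent Some limit on the size is necessary in Proposition
\ref{pro:radial}.

\begin{example}
Take the path $1,2,3,4$, and attach one leaf to each of its buses. Pin
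the four leaves and all lines, and put $x_i := |z_i| - r_i$. Then every
$f_\tau(x)$ is liftable and nonnegative, and the family rescales to $f$
with exponents $(1,1,1,1)$. So $\J$ is not SDP-representable for this
radial network with eight buses.
\end{example}

\section{Conclusions} \label{sec:conclusions}

We have shown that the exact description of a single line in \cite{CAO}
has no SDP counterpart for any network with two cycles or with a cycle
of six or more buses, whatever the nondegenerate bounds. For such
networks, cuts in the style of \cite{EB} can narrow the relaxation gap,
but no fixed SDP relaxation closes it for all objectives. The result
concerns exact descriptions only. It does not prevent a relaxation from
solving particular instances or from approximating $\J$ closely.

Our classification is not complete. Among networks with no bus of degree
one, the rings with three, four, and five buses remain undecided, and we
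have not classified the networks that have leaves and at most one cycle.
The triangle is the most important open case. It is the only remaining
size, $n = 3$, for the full Hermitian hull. Moreover, every meshed
network not covered by Theorem \ref{the:main} contracts to it, so by
Lemma \ref{lem:contract} a negative answer for all triangles would
settle all meshed networks.

\end{document}
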